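# The Limits of Unidentifiability under a Noisy Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt, Price and Srebro showed that a score which profiles people through a proxy for a protected attribute can have the same joint distribution with the attribute and the target as the optimal score of a model with no proxy. In their example the proxy equals the attribute. We ask how noisy it can be.

We consider a binary attribute and a binary target with log odds ratio $\theta$. The proxy depends only on the attribute, a second feature depends only on the target, and scores may be randomized. There is a critical value $\Theta$. Below it, some score of the two features is indistinguishable in their sense. Above it, one oblivious test rejects every such score. If the proxy and the feature have total variation strengths $\tau_1,\tau_2\in(0,1)$, then
$$\tau_1\tau_2\;\le\;\Theta\;\le\;(4+2\sqrt3)\,\frac{\tau_1\tau_2}{(1-\tau_1)(1-\tau_2)} ,$$
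and both constants are optimal. In fact, we find the exact minimum and maximum of $\Theta$ for every such pair of strengths. We illustrate the results on the original Gaussian example.

## 1 Introduction

Scores used in lending, hiring and medicine are often audited from the outside. The auditor sees the score $R$, the outcome $Y$ and the protected attribute $A$, but not the features. Hardt, Price and Srebro [HPS16] call a test *oblivious* if it depends only on the distribution of $(Y,A,R)$. They exhibit a limit of all such tests by comparing two scenarios:
$$\text{I:}\quad X_1\leftarrow A\to Y\to X_2,\qquad\qquad \text{II:}\quad A\to X_3\to Y .$$
In Scenario I, the optimal score combines a legitimate feature $X_2$ with a proxy $X_1$, such as home language, which matters only because it reveals the group. In Scenario II, the optimal score uses a directly relevant feature $X_3$, such as wealth. Their Proposition 6.1 gives instances of the two scenarios that no oblivious test can tell apart.

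That construction sets $X_1=A$. Real proxies make mistakes, and as we will see, the optimal score of Scenario I is then no longer hidden, unless $X_2$ determines the target. One might conclude that unidentifiability is an artifact of the noiseless case.

A decision maker, however, need not use the optimal score. In this paper we ask when *any* score built from $(X_1,X_2)$ can pass for the optimal score of Scenario II. Equivalently, we ask when a score can be calibrated within groups whose membership it sees only through noise.

### 1.1 Summary of our contributions

Let $\theta$ be the log odds ratio of $A$ and $Y$. Let $\tau_1$ and $\tau_2$ measure, in total variation, how well $X_1$ separates the groups and $X_2$ separates the outcomes.

- We show that the example extends to every proxy and feature with $1-e^{-\theta}\le\tau_1\tau_2$. No weaker condition on these three numbers suffices (Theorem 4.1).
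- We find the exact value of $\theta$ beyond which it extends to no proxy and feature of the given strengths (Theorem 6.1). For weak signals this value is asymptotic to $(4+2\sqrt3)\tau_1\tau_2$.
- When $1-e^{-\theta}\le\tau_1\tau_2/10$, a hidden score can be within $4\theta/\tau_1$ of optimal for all binary decision problems with losses in $[0,1]$. For $\tau_1,\tau_2\le1/2$ this rate is tight in the worst case (Theorem 5.2).
- Whenever no score is hidden, a single oblivious test rejects all of them from finitely many samples (Theorem 6.3).

We also find the critical value in the limit of accurate but never conclusive proxies, and for Gaussian signals of equal strength.

Throughout, the target is binary. The attribute is binary except in Section 4.3.

## 2 Blind scores and matching frequencies

Let $A,Y\in\{0,1\}$ with $\pi_{ay}=\Pr\{A=a,Y=y\}>0$. We assume unequal base rates and name the groups so that
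$$\theta=\log\frac{\pi_{00}\pi_{11}}{\pi_{01}\pi_{10}}>0 .$$
We write $\kappa=1-e^{-\theta}$ and $\gamma=\operatorname{Cov}(A,Y)=\kappa\,\pi_{00}\pi_{11}$. Note that $4\gamma\le\kappa\le\theta$.

In Scenario I, given $A=a$ and $Y=y$, the features $X_1\sim P_a$ and $X_2\sim Q_y$ are independent. They take values in arbitrary standard Borel spaces, so each may be a long vector. Their *strengths* are
$$\tau_1=d_{\mathrm{TV}}(P_0,P_1),\qquad \tau_2=d_{\mathrm{TV}}(Q_0,Q_1),$$
which we assume lie in $(0,1)$. For instance, the best guess of $A$ from $X_1$ has balanced accuracy $(1+\tau_1)/2$.

**Definition 2.1 (Disguise).** A score $R$ is *blind* if it is a possibly randomized function of $(X_1,X_2)$. Following [HPS16], it has *matching frequencies* if $Y$ and $A$ are independent given $R$. A *disguise* is a blind score with matching frequencies.

The Bayes optimal regressor $\Pr\{Y=1\mid X_3\}$ of Scenario II always has matching frequencies. Conversely, let $R$ be a disguise and relabel it as $R'=\Pr\{Y=1\mid R\}$. Then $R'$ is blind, is as useful as $R$ for every loss, and satisfies $\Pr\{Y=1\mid R',A\}=R'$. Taking $X_3=R'$ gives an instance of Scenario II whose optimal regressor is $R'$. So a disguise exists exactly when some blind score is obliviously indistinguishable from an optimal score of Scenario II.

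Let $F_{ay}(r)$ be the density of $R$ given $A=a$ and $Y=y$, with respect to a common measure. Independence given $R=r$ says that the matrix $(\pi_{ay}F_{ay}(r))$ is singular. Hence $R$ has matching frequencies if and only if, almost everywhere,
$$F_{01}F_{10}=e^{\theta}F_{00}F_{11},\qquad\text{or equivalently}\qquad F_{01}F_{10}-F_{00}F_{11}=\kappa\,F_{01}F_{10}. \tag{2.1}$$
This condition involves $\pi$ only through $\theta$.

### 2.1 The critical value

**Definition 2.2.** The *critical value* $\Theta=\Theta(P,Q)$ is the supremum of all $\theta$ for which some blind score satisfies (2.1).

**Lemma 2.3.** A disguise exists for every $0<\theta<\Theta$.

*Proof.* Take a blind score that satisfies (2.1) with a parameter larger than $\theta$. For each $r$, the quadratic
$$h\mapsto(F_{01}+h)(F_{10}+h)-e^{\theta}(F_{00}+h)(F_{11}+h)$$
is nonnegative at $0$ and has negative leading coefficient. Its largest root satisfies $0\le h(r)\le\max_{a,y}F_{ay}(r)/(e^{\theta/2}-1)$, so $H=\int h$ is finite. With probability $1/(1+H)$ use the old score, and otherwise output an independent draw from $h/H$. The new densities $(F_{ay}+h)/(1+H)$ satisfy (2.1). ∎

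## 3 Comparison with related work

The two endpoints of our question are known. With a perfect proxy, the Bayes optimal score has matching frequencies. This underlies the example of [HPS16], which Kilbertus et al. [KRP+17] develop in causal terms. With a useless proxy, every blind score satisfies equalized odds, and the impossibility theorems of Kleinberg, Mullainathan and Raghavan [KMR17] and Chouldechova [Cho17] apply. We know of no earlier work that locates the transition between the two.

Quantitative impossibility results include the approximate theorem of [KMR17] and the identity of Elzayn and Goldin [EG26]. These constrain the distribution of $(Y,A,R)$ itself. Our product bound needs the structure of Scenario I as well. To see this, consider a score that reveals $(A,Y)$ with probability $\tau$ when $A=Y$, and is silent otherwise. It separates the groups given the outcome, and the outcomes given the group, by only $\tau$. Yet it satisfies (2.1) with $\theta=-2\log(1-\tau)$, which is of order $\tau$ and not $\tau^2$.

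Liu, Simchowitz and Hardt [LSH19] bound the violation of matching frequencies in terms of excess risk. Multicalibration [HKRR18] treats groups that can be computed from the features, and Bharti et al. [BCYS25] bound the violation when proxy groups are used instead. These upper bounds do not decide whether the violation can be zero under a noisy proxy. Chohlas-Wood et al. [CCGN23] document the miscalibration of a race-blind medical score. Canetti et al. [CCD+19] and Benger and Ligett [BL26] study binary decisions with matching frequencies when $A$ is available. Our formula (4.2) is the standard description of such decisions.

Our constructions cancel the association between $A$ and $Y$ by collider bias. The determinant identity (4.1) is an instance of the known product formulas for that bias [NDO19]. Pooling cases in which two signals disagree also appears in the disclosure rules of Rayo and Segal [RS10]. The reduction to erasures in Section 6 is a standard use of Blackwell's comparison of experiments [Bla53].

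## 4 Achieving matching frequencies

We write $P_a$ and $Q_y$ also for densities, and define the guesses
$$\hat A=\mathbb I\{P_1(X_1)>P_0(X_1)\},\qquad \hat Y=\mathbb I\{Q_1(X_2)>Q_0(X_2)\}.$$
Put $p_a=\Pr\{\hat A=1\mid A=a\}$ and $q_y=\Pr\{\hat Y=1\mid Y=y\}$, so that $p_1-p_0=\tau_1$ and $q_1-q_0=\tau_2$.

### 4.1 Deriving from two binary guesses

Suppose $R$ is derived from $(\hat A,\hat Y)$, and let $w_{ij}$ be its density given $(\hat A,\hat Y)=(i,j)$. Then $F=LwM^{\top}$, where the confusion matrices $L$ and $M$ have determinants $\tau_1$ and $\tau_2$. Therefore
$$F_{01}F_{10}-F_{00}F_{11}=\tau_1\tau_2\,(w_{01}w_{10}-w_{00}w_{11}). \tag{4.1}$$

**Theorem 4.1 (Guaranteed unidentifiability).** A disguise exists whenever $\kappa\le\tau_1\tau_2$. For all $\tau_1,\tau_2\in(0,1)$, there are a proxy and a feature of these strengths for which this condition is also necessary. Thus the minimum of $\Theta$ at given strengths is $-\log(1-\tau_1\tau_2)$.

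*Proof.* By Lemma 2.3, it suffices to construct a disguise for $\kappa=\tau_1\tau_2$. If the two guesses agree, let $R$ be their common value. On the guesses $(0,1)$ let $R=1$ with probability $u$, and on $(1,0)$ with probability $v$.

The map $(u,v)\mapsto(F_{01}(1),F_{10}(1))$ is continuous from $[0,1]^2$ to itself. Choose a fixed point. Then $F_{01}=w_{01}$ and $F_{10}=w_{10}$ at $r=1$, and by taking complements also at $r=0$. Moreover, $w_{00}w_{11}=0$ at both values. So (4.1) becomes (2.1).

For the converse, let $X_1$ and $X_2$ be bits with $p_0=q_0=0$, $p_1=\tau_1$ and $q_1=\tau_2$. Consider any disguise. Where $w_{00}>0$, put $u=w_{01}/w_{00}$ and $v=w_{10}/w_{00}$. There
$$F_{01}=w_{00}(1-\tau_2+\tau_2u),\qquad F_{10}=w_{00}(1-\tau_1+\tau_1v).$$
By (2.1), (4.1) and the weighted AM–GM inequality,
$$\frac{\kappa}{\tau_1\tau_2}\le\frac{u}{1-\tau_2+\tau_2u}\cdot\frac{v}{1-\tau_1+\tau_1v}\le u^{1-\tau_2}v^{1-\tau_1}.$$
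Hence $\log\frac{\kappa}{\tau_1\tau_2}\le(1-\tau_2)(u-1)+(1-\tau_1)(v-1)$. Under the probability density $w_{00}$, both $u$ and $v$ have mean at most $1$. Averaging gives $\kappa\le\tau_1\tau_2$. ∎

### 4.2 Deriving from a nearly perfect proxy

A perfect proxy permits every value of $\theta$. A nearly perfect one may not. Define
$$\Lambda=\log\min\Big\{\sup_E\frac{Q_1(E)}{Q_0(E)},\ \sup_E\frac{Q_0(E)}{Q_1(E)}\Big\}\in(0,\infty].$$
The condition $\theta<\Lambda$ says that, in each group, the feature can move a person's risk past the base rate of the other group.

**Theorem 4.2.** If $P_0$ and $P_1$ are mutually absolutely continuous, then $\Theta\le\Lambda$. Conversely, for fixed $Q$ and $\theta<\Lambda$, every proxy with $\tau_1$ close enough to $1$ admits a disguise.

We use the following description of binary scores. Let $o_a$ be the odds of $Y=1$ in group $a$, up to a common factor, and let $0<\rho_-<\rho_+$. Suppose the false and true positive rates in group $a$ are
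$$z_a=\frac{o_a-\rho_-}{\rho_+-\rho_-}\Big(1,\ \frac{\rho_+}{o_a}\Big). \tag{4.2}$$
Then the posterior odds in every group are $\rho_+$ after acceptance and $\rho_-$ after rejection, up to the same factor. So the score has matching frequencies.

*Proof of Theorem 4.2.* Suppose $Q_1\le CQ_0$. Any disguise has $F_{a1}\le CF_{a0}$, so (2.1) gives $e^\theta F_{11}\le CF_{10}$ wherever $F_{00}>0$. Where $F_{00}=0$, absolute continuity gives $F_{10}=0$ and hence $F_{11}=0$ almost everywhere. Integrating yields $e^\theta\le C$. The other ratio is symmetric.

For the converse, let $D$ be the convex set of false and true positive rates of randomized classifiers based on $X_2$. Take $o_0=1$ and $o_1=e^\theta$ in (4.2), and let $\rho_-\uparrow1$ and $\rho_+\downarrow e^\theta$.

The point $z_0$ tends to the origin with slope tending to $e^\theta$. The set $D$ contains $(0,0)$, $(1,1)$ and a point of slope greater than $e^\theta$, so $z_0$ is eventually interior to $D$. Likewise $(1,1)-z_1$ tends to the origin with slope tending to $e^{-\theta}$, and is eventually interior to $D$. Since $D$ is symmetric under complementation, so is $z_1$. Fix such $\rho_\pm$.

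Now solve $(1-p_a)\hat z_0+p_a\hat z_1=z_a$ for $a=0,1$. As $\tau_1\to1$ we have $\hat z_i\to z_i$, so eventually $\hat z_i\in D$. When $\hat A=i$, apply to $X_2$ a classifier with rates $\hat z_i$. The rates in group $a$ are then $z_a$. ∎

### 4.3 More than two groups

Under symmetric noise, the product $\tau_1\tau_2$ remains sufficient with a constant that does not depend on the number of groups.

**Proposition 4.3.** Let $A$ take finitely many values, with base-rate log odds in an interval of length $\theta$. Let $X_1$ equal $A$ with probability $\tau_1$, and otherwise be an independent draw from a fixed distribution $\nu$ on groups. If $\theta\le\tau_1\tau_2/8$, a disguise exists.

*Proof.* Put $\lambda=\tau_2/4$, and center the log odds $\theta_a$ so that $|\theta_a|\le\tau_1\lambda/4$. For any function $\phi$, the variable $(\phi(X_1)-(1-\tau_1)\mathbb E_\nu\phi)/\tau_1$ has conditional mean $\phi(A)$ and magnitude at most $2\max|\phi|/\tau_1$. Let $S$ and $C$ be these estimators for $\sinh\theta_a$ and $\cosh\theta_a-1$. By convexity, $|S|\le\frac12\sinh\lambda$ and $|C|\le\frac12(\cosh\lambda-1)$. Accept with probability
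$$\frac12+\frac{S}{2\sinh\lambda}+\frac{\hat Y-(q_0+q_1)/2}{\tau_2}\cdot\frac{\cosh\lambda-1-C}{\sinh\lambda}.$$
The second term has magnitude at most $1/4$, and the third at most $\frac{3}{2\tau_2}\tanh\frac\lambda2<\frac14$. So this is a probability. Its mean given $(a,y)$ is
$$\frac12+\frac{\sinh\theta_a}{2\sinh\lambda}+\Big(y-\frac12\Big)\frac{\cosh\lambda-\cosh\theta_a}{\sinh\lambda},$$
which is (4.2) with $o_a=e^{\theta_a}$ and $\rho_\pm=e^{\pm\lambda}$. ∎

Theorem 6.1 below, applied to the two extreme groups, shows that the order $\tau_1\tau_2$ is correct when the strengths are bounded away from $1$.

## 5 Bayes optimal scores

The hidden score in [HPS16] is Bayes optimal. That property does not survive noise.

**Proposition 5.1.** For $\tau_1,\tau_2<1$, the score $R^*=\Pr\{Y=1\mid X_1,X_2\}$ does not have matching frequencies.

*Proof.* Otherwise $\mathbb E[(Y-R^*)A]=0$. With $X=(X_1,X_2)$, this expectation equals $\mathbb E\operatorname{Cov}(A,Y\mid X)$. The likelihood of $X$ factors, so
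$$\operatorname{Cov}(A,Y\mid X)=\kappa\Pr\{A=Y=0\mid X\}\Pr\{A=Y=1\mid X\}.$$
This is positive when $P_0,P_1,Q_0,Q_1$ are all positive at $X$, an event of positive probability. ∎

### 5.1 Near optimality

The score in Theorem 4.1 discards most of $X_2$. A constant factor further inside the feasible region, we can keep most of it.

**Theorem 5.2 (Near optimality).** Let $\varepsilon=\kappa/(\tau_1\tau_2)\le1/10$.

1. There is a disguise $R$ that equals $X_2$ with probability at least $1-2\varepsilon$, whatever the features. For every loss $\ell:\{0,1\}^2\to[0,1]$, some predictor derived from $R$ has expected loss within $4\kappa/\tau_1$ of the best predictor based on $(X_1,X_2,A)$.
2. If $\tau_1,\tau_2\le1/2$, there is an instance with these parameters in which every predictor derived from a disguise has classification error at least $\kappa/(512\tau_1)$ above that of the best blind predictor.

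*Proof of part 1.* We move a few people whose guesses disagree.

- If $(\hat A,\hat Y)=(0,1)$, then with probability $s$ replace $X_2$ by a fresh draw from a density $m_0/s$ on $\{\hat Y=0\}$.
- If $(\hat A,\hat Y)=(1,0)$, then with probability $t$ replace $X_2$ by a fresh draw from a density $m_1/t$ on $\{\hat Y=1\}$.

Let $R$ be the result. We now choose $m_0,m_1$ and $s,t\in[0,2\varepsilon]$.

Fix $t\in[0,2\varepsilon]$ and a point of $\{\hat Y=0\}$. There $Q_1\le Q_0$, and we may assume $Q_0>0$. At this point
$$F_{ay}=(1-tp_a)Q_y+m_0(1-p_a)q_y,$$
and so
$$F_{01}F_{10}-F_{00}F_{11}=(1-t)\tau_1m_0\,(Q_0q_1-Q_1q_0)\ge(1-t)\tau_1\tau_2\,m_0Q_0 .$$
The function $F_{01}F_{10}-F_{00}F_{11}-\kappa F_{01}F_{10}$ is concave in $m_0$ and nonpositive at $0$. At $m_0=2\varepsilon Q_0$ it is at least
$$\kappa Q_0^2\,\big[2(1-t)-(1+2\varepsilon)^2\big]>0.$$
So it has a unique root $m_0\in[0,2\varepsilon Q_0]$, which depends continuously on $t$. By dominated convergence, $s(t)=\int m_0$ is a continuous map from $[0,2\varepsilon]$ to itself.

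In the same way, each $s$ determines a solution $m_1\le2\varepsilon Q_1$ on $\{\hat Y=1\}$, and a continuous map $t(s)=\int m_1$. At a fixed point of the composition, $R$ is well defined and satisfies (2.1).

To bound the loss, first replace $\pi$ by the product of its marginals, keeping the rule that defines $R$. This changes the loss of any predictor by at most $2\gamma\le\kappa/2$. Under the product prior, $(A,X_1)$ is independent of $(Y,X_2)$. An optimal predictor is then $\mathbb I\{X_2\in E\}$, where $E$ maximizes a gain
$$W=c_1Q_1(E)-c_0Q_0(E),\qquad |c_0|+|c_1|\le1 .$$
Unless a constant predictor is optimal, we may assume by symmetry that $0<c_1\le c_0$. Then $E=\{c_1Q_1>c_0Q_0\}\subseteq\{\hat Y=1\}$ and $0\le W\le c_1\tau_2$. From $W\ge0$ we also get
$$(c_0-c_1)Q_1(E)\le c_0\big(Q_1(E)-Q_0(E)\big)\le c_0\tau_2.$$
The gain of $\mathbb I\{R\in E\}$ is
$$\big(1-s\Pr\{\hat A=0\}\big)W-\Pr\{\hat A=1\}\Big(\int_Em_1\Big)\big[c_1\tau_2+(c_0-c_1)(1-q_0)\big].$$
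Since $\int_Em_1\le2\varepsilon Q_1(E)$, this is at least $W-2\varepsilon(2c_1+c_0)\tau_2\ge W-3\kappa/\tau_1$. Returning to $\pi$ adds at most $\kappa$ to the excess loss. ∎

*Proof of part 2.* Let $A$ and $Y$ be marginally uniform. Let $X_1$ and $X_2$ be their symmetrically flipped copies, with strengths $\tau_1$ and $\tau_2$. Using $\pm1$ values for a moment,
$$\mathbb E\big[Y\,\mathbb I\{X=(x_1,x_2)\}\big]=\tfrac14(\tau_2x_2+4\gamma\tau_1x_1).$$
Since $4\gamma\le\kappa\le\tau_1\tau_2$, this has the sign of $x_2$ and magnitude at least $\tau_2/8$. So the best blind predictor is $X_2$. Overruling it with probability $\delta$ at any one value of $X$ costs at least $\delta\tau_2/8$.

For a disguise, let $|w|=\sum_{i,j}w_{ij}$, so that $\int|w|=4$. Each value of $X$ has conditional probability at least $1/16$, whence $F_{ay}\ge|w|/16$. By (2.1) and (4.1), $w_{01}w_{10}\ge\varepsilon|w|^2/256$. Therefore $\min(w_{01},w_{10})\ge\varepsilon|w|/256$.

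Any decision made at $R=r$ overrules $X_2$ at either $(0,1)$ or $(1,0)$. The excess error is thus at least $\frac{\tau_2}{8}\int\min(w_{01},w_{10})\ge\varepsilon\tau_2/512$. ∎

## 6 Oblivious identifiability

We now show where unidentifiability ends. Put $\alpha=\tau_1/(1-\tau_1)$ and $\beta=\tau_2/(1-\tau_2)$, and let $\theta_+$ be the solution of
$$\sqrt{(\alpha+\beta)^2+\frac{4\alpha\beta}{e^{\theta}-1}}+\frac{\alpha\beta}{e^{\theta/2}-1}=1+\alpha+\beta. \tag{6.1}$$
The left side decreases strictly from $\infty$ to $\alpha+\beta$ on $\theta>0$, so the solution is unique.

### 6.1 The exact limit

**Theorem 6.1 (Guaranteed identifiability).** For all $\tau_1,\tau_2\in(0,1)$, the maximum of $\Theta$ at these strengths is $\theta_+$. Moreover $\theta_+\le(4+2\sqrt3)\alpha\beta$, and the ratio of the two sides tends to $1$ as $\tau_1,\tau_2\to0$.

The proof reduces to features that either reveal the truth or are erased. People with both features erased must be pooled with others in order to satisfy (2.1). The next lemma limits how many of them one score value can absorb.

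Let $K=e^{\theta/2}$. For $u,v\ge0$, let
$$N(u,v)=\tfrac12\Big(\sqrt{(u+v)^2+\tfrac{4uv}{K^2-1}}-u-v\Big).$$
This is the nonnegative solution of $(N+u)(N+v)=K^2N(N+u+v)$. The form under the root is a product of two linear forms with positive coefficients. Hence $N$ is concave and homogeneous of degree one. Being also nonnegative, it is nondecreasing in each argument.

**Lemma 6.2.** Suppose $F_{ay}=m+u_a+v_y+g_{ay}$ with all terms nonnegative, and $F_{01}F_{10}=K^2F_{00}F_{11}$. Then
$$m\le N(u_0+u_1,\,v_0+v_1)+\frac{g_{01}+g_{10}}{2(K-1)} .$$

*Proof.* Write $g=g_{01}+g_{10}$. Moving $\min_au_a$ and $\min_yv_y$ into $m$ only strengthens the claim. So assume that one $u_a$ equals $u$ and the other is zero, and likewise for $v$. After possibly flipping both indices, $u_0=u$.

Suppose first that $v_1=v$. We may assume $m>0$. Then
$$K^2(m+u)(m+v)\le(m+u+v+g_{01})(m+g_{10})\le m(m+u+v)\Big(1+\frac g{2m}\Big)^2 .$$
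Since $m(m+u+v)\le(m+u)(m+v)$, we get $m\le g/(2(K-1))$.

Suppose instead that $v_0=v$. Let $N=N(u,v)$, and assume for contradiction that $h=m-N>g/(2(K-1))$. We have
$$F_{01}F_{10}\le(N+u)(N+v)+(2N+u+v)(h+g)+(h+g/2)^2,$$
$$K^2F_{00}F_{11}\ge K^2N(N+u+v)+K^2(2N+u+v)h+K^2h^2 .$$
The first terms on the right are equal. For the second terms, $h+g<(2K-1)h\le K^2h$. For the third, $h+g/2<Kh$. So $F_{01}F_{10}<K^2F_{00}F_{11}$, a contradiction. ∎

*Proof of Theorem 6.1.* In the *erasure instance*, $X_1$ equals $A$ with probability $\tau_1$ and is a symbol $*$ otherwise. Independently, $X_2$ equals $Y$ with probability $\tau_2$ and is $*$ otherwise.

Any proxy of strength $\tau_1$ can be simulated from this one. On $*$, draw from the normalization of $\min(P_0,P_1)$. On $a$, draw from the normalization of $P_a-\min(P_0,P_1)$. The same holds for the feature. So the erasure instance maximizes $\Theta$.

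Take a disguise for it, with density $w_x$ given $X=x$. Then
$$\frac{F_{ay}}{(1-\tau_1)(1-\tau_2)}=w_{**}+\alpha w_{a*}+\beta w_{*y}+\alpha\beta w_{ay}.$$
Apply Lemma 6.2 at each score value and integrate. Each $w_x$ integrates to $1$, and $N$ is concave and homogeneous. Hence
$$1\le2N(\alpha,\beta)+\frac{\alpha\beta}{K-1}. \tag{6.2}$$
By (6.1), this says exactly that $\theta\le\theta_+$.

At $\theta=\theta_+$, equality holds in (6.2), and we can define a score with five values.

- For $i=0,1$, one value receives all of $(i,*)$ and $(*,i)$, and a fraction $N(\alpha,\beta)$ of $(*,*)$.
- One value receives all of $(0,1)$ and $(1,0)$, and the remaining fraction $\alpha\beta/(K-1)$ of $(*,*)$.
- The pairs $(0,0)$ and $(1,1)$ each have a value of their own.

Condition (2.1) holds for the first two values by the definition of $N$. For the third, $F_{01}=F_{10}=KF_{00}=KF_{11}$. For the last two, both sides vanish. So $\Theta=\theta_+$.

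Finally, put $\lambda=\theta_+/(\alpha\beta)$. Subadditivity of the square root and $e^x-1\ge x$ turn (6.1) into $1\le2/\sqrt\lambda+2/\lambda$. Thus $\lambda\le(1+\sqrt3)^2=4+2\sqrt3$. Theorem 4.1 gives $\lambda\ge(1-\tau_1)(1-\tau_2)$. So as the strengths tend to zero, (6.1) reads $2/\sqrt\lambda+2/\lambda=1+o(1)$, and $\lambda\to4+2\sqrt3$. ∎

### 6.2 A test that rejects every blind score

Above the critical value, scores could conceivably come arbitrarily close to calibration, and so escape any finite audit. They cannot. For $R\in[0,1]$, consider the usual cumulative measure of miscalibration,
$$\operatorname{cal}(R)=\max_a\ \sup_{I}\ \big|\mathbb E\big[(Y-R)\,\mathbb I\{R\in I,\,A=a\}\big]\big|,$$
where $I$ ranges over intervals. It is zero for the Bayes optimal regressor of Scenario II. By standard VC bounds, $O(\eta^{-2}\log(1/\delta))$ samples estimate it within $\eta$ with probability $1-\delta$, for $\delta\le1/2$.

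**Theorem 6.3.**

1. If $\theta>\Theta$, the infimum of $\operatorname{cal}(R)$ over blind scores $R\in[0,1]$ is positive.
2. If $\tau_1,\tau_2\le1/2$ and $\gamma\ge144\,\tau_1\tau_2$, this infimum is at least $\gamma/272$.

*Proof.* For part 1, suppose $\operatorname{cal}(R_n)\to0$. Markov kernels from a probability space into $[0,1]$ are weakly sequentially compact. So along a subsequence, the laws of $(Y,A,R_n)$ converge weakly to the law of $(Y,A,R)$ for some blind $R$. For continuously differentiable $\phi$,
$$\big|\mathbb E[(Y-R_n)\phi(R_n)\mathbb I\{A=a\}]\big|\le\Big(|\phi(0)|+\int_0^1|\phi'|\Big)\operatorname{cal}(R_n)\to0 .$$
Hence $\mathbb E[Y\mid R,A]=R$. So $R$ is a disguise, which is impossible.

For part 2, we may again assume the erasure instance. Let $y_a=\mathbb E[Y\mid A=a]$, $\mu=8\tau_1$ and $h=\gamma/\mu$. Define $S=(Y-R)G$, where
$$G=\begin{cases}\mu&\text{if }R<y_0-h,\\ A-\mathbb EA&\text{if }y_0-h\le R\le y_1+h,\\ -\mu&\text{if }R>y_1+h.\end{cases}$$
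The erasure pattern is independent of $(A,Y)$. We bound the conditional mean of $S$ given $X$ and $R$.

- *Both erased.* The mean is $\gamma$ in the middle range, and at least $\mu h=\gamma$ outside it.
- *Only $A=a$ revealed.* The mean is $(y_a-R)G$. This is at least $-h$ in the middle range, and nonnegative outside it.
- *Only $Y$ revealed.* The mean is $(Y-R)(\mathbb E[A\mid Y]-\mathbb EA)\ge0$ in the middle range, and at least $-\mu$ outside it.
- *Both revealed.* The mean is at least $-1-\mu$.

The first case has probability at least $1/4$. Therefore
$$\mathbb ES\ge\frac\gamma4-\tau_1h-\tau_2\mu-\tau_1\tau_2=\frac\gamma8-9\tau_1\tau_2\ge\frac{\gamma}{16}.$$
Splitting $\mathbb ES$ by group and range gives $\mathbb ES\le(1+4\mu)\operatorname{cal}(R)\le17\operatorname{cal}(R)$. ∎

Suppose the four probabilities $\pi_{ay}$ are bounded below and the strengths are at most $1/2$. Then $\gamma$ is of order $\theta$. Once $\theta$ exceeds a constant multiple of $\tau_1\tau_2$, an audit with $O(\theta^{-2})$ samples rejects any given blind score. That is the order already needed to detect that the base rates differ.

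## 7 Case study: the Gaussian example

For Gaussian features we can locate the critical value more precisely.

**Theorem 7.1.** Let $X_1\sim\mathcal N(d_1A,1)$ and $X_2\sim\mathcal N(d_2Y,1)$ with $d_1,d_2>0$. Then
$$\frac{d_1d_2}{2}\le\Theta\le\min\Big\{\frac{d_1^2+d_2^2}{4},\ d_1d_2\Big\}.$$
In particular, if $d_1=d_2=d$, then $\Theta=d^2/2$, and the score $X_1+X_2$ attains it.

*Proof.* The score $X_1\sin\varphi+X_2\cos\varphi$ is Gaussian with unit variance given $(A,Y)$. It satisfies (2.1) with $\theta=d_1d_2\sin\varphi\cos\varphi$. This gives the lower bound.

For the upper bound, assume by symmetry that $d_1\ge d_2$, and take any disguise. Let $G$ be its law when the features have mean $(d_1/2,d_2/2)$ and identity covariance. For $s\ge1$, data processing gives
$$\mathrm{KL}(G\,\|\,F_{00})\le\frac{d_1^2+d_2^2}{8},\qquad\int F_{01}^{\,s}F_{00}^{\,1-s}\le e^{s(s-1)d_2^2/2}.$$
The variational inequality $\mathbb E_Gf\le\mathrm{KL}(G\|F)+\log\mathbb E_Fe^f$ then yields
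$$\mathbb E_G\log\frac{F_{01}}{F_{00}}\le\frac{d_1^2+d_2^2}{8s}+\frac{(s-1)d_2^2}{2}.$$
The same bound holds for $\log(F_{10}/F_{11})$. All five laws are mutually absolutely continuous, and by (2.1) the two logarithms sum to $\theta$. So
$$\theta\le\frac{d_1^2+d_2^2}{4s}+(s-1)d_2^2 .$$
Taking $s=1$ gives the first bound, and $s=(d_1+d_2)/(2d_2)$ gives the second. ∎

The example of [HPS16] has $A,Y\in\{-1,1\}$, log odds $2a$ in group $a$, and $X_2=Y+\mathcal N(0,1)$. Thus $\theta=4$ and $d_2=2$. Replace its perfect proxy by $X_1=A+\mathcal N(0,\sigma^2)$, so that $d_1=2/\sigma$.

**Small noise.** If $\sigma\le1/2$, let $b$ be the smaller root of $b=1+b^2\sigma^2$, and put $R=X_2+bX_1$. Given $(A,Y)$, this score has law $\mathcal N(Y+bA,\,b)$. The posterior log odds of $Y$ are $2A+2(R-bA)/b=2R/b$. So $R$ reproduces a logistic instance of Scenario II exactly, and it tends to the original score as $\sigma\to0$. This covers proxies that misclassify up to about $2.3\%$ of people.

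**Larger noise.** If $\sigma>1/\sqrt3$, Theorem 7.1 gives $\Theta<4$. No score is then hidden, including nonlinear and randomized ones. This happens once the proxy misclassifies about $4.2\%$ of people.

## 8 Conclusions

The unidentifiability of [HPS16] extends to noisy proxies up to a critical odds ratio. For given strengths, that value ranges from $-\log(1-\tau_1\tau_2)$ to $\theta_+$ on the log scale, and both ends are attained.

**A weak proxy can be enough.** For strengths bounded away from one, what matters up to constants is their product. When the disparity in base rates is well below that product, hiding costs little accuracy.

**Calibration and blindness can conflict.** Above the critical value, no score of the available features is calibrated within groups, however much data is used to train it.

**What a failed audit shows.** Our test rules out the optimal score of Scenario II. It does not prove profiling, since it also rejects scores that ignore the proxy.

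**What remains open.** Our results assume a binary target and the conditional independence of Scenario I. We have not found a formula for $\Theta$ for every pair $(P,Q)$. For Gaussian signals of unequal strength, our bounds differ by a factor of at most two.
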